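\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\J}{\mathrm{J}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}

\begin{document}

\title{\bf Coherence of average quantile regression: a direct proof from the additivity of the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted averages of quantiles serve both as regression functions and as measures of financial risk. Jiang, Jones, Yu and Wang (2025) studied a family of them under the name Average Quantile Regression (AQR). Their main structural theorem says that AQR curves do not cross, respect symmetry, location and scale, and define comonotonically additive coherent risk measures. This paper gives a short, self-contained proof of the whole theorem. The one substantial assertion is subadditivity, which is usually derived from a representation of the risk measure as a mixture, a supremum or an infimum. We obtain it from the definition, by adding two tangent-line inequalities, taking a quantile of each side and integrating. The argument treats all admissible weights and all integrable responses at once, on any probability space.
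\end{abstract}

\noindent{\it Keywords:} Quantile regression; spectral risk measure; subadditivity; comonotonic additivity.

\section{Introduction}
Quantiles describe features of a response that its mean cannot detect. They underlie quantile regression \citep{KB} in statistics and Value at Risk in finance. In passing from the mean to a quantile, however, one loses additivity: a quantile of a sum can lie on either side of the sum of the quantiles. Value at Risk can therefore penalize diversification, and it is not coherent in the sense of \citet{ADEH}.

Averaging the quantiles with a monotone weight removes this defect. The resulting spectral risk measures \citep{Ac} include Expected Shortfall (ES; \citealp{AT}) and extremiles \citep{DGS}. Their subadditivity is classical, but it is not apparent from the definition, and its proof has been revisited many times. \citet{EW} collect seven proofs for ES, and \citet{HM} add another through an elementary derivation of the dual representation. A general weight is commonly handled in a second stage, by writing the risk measure as a mixture of ES at different levels; see \citet{FSS}. \citet{P12,P13} represents it instead as an infimum over convex functions.

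\citet{JJYW} turned these averages into a family of regression models. Their Theorem 2.1 establishes the two claims in their title, that AQR is a regression model with quantile-like properties and a coherent risk measure. We prove all four parts of that theorem. Our contribution is the proof of subadditivity, which needs no representation theorem and no prior treatment of ES. The other parts follow by standard arguments, which we give in full. The tail limits and estimation theory of \citet{JJYW} are separate results and are not considered here.

\subsection{The average quantile regression model}
Let $Y$ be a real response and $X$ a vector of covariates. Write $F(\cdot|x)$ and $Q_{Y|x}$ for the distribution function and the lower quantile function of $Y$ given $X=x$. For a family of densities $\J_\tau$ on $[0,1]$, indexed by $\tau\in(0,1)$, the $\tau$-th AQR is
\begin{equation}\label{eq:def}
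\xi_\tau(Y|x)=\int_0^1Q_{Y|x}(s)\J_\tau(s)\,ds .
\end{equation}
The associated risk measure is $\omega_\tau\xi_\tau(Y|x)$, where $\omega_\tau=-1$ for $\tau\le1/2$ and $\omega_\tau=1$ for $\tau>1/2$. Thus $Y$ is read as a gain in the first case and as a loss in the second.

\subsection{Subadditivity from the additivity of the mean}
Suppress $x$ and let $\tau\le 1/2$, so that the weight is non-increasing. Subadditivity of $-\xi_\tau$ says that the function
\[
s\longmapsto \J_\tau(s)\{Q_{Y_1+Y_2}(s)-Q_{Y_1}(s)-Q_{Y_2}(s)\}
\]
has a non-negative integral. We bound it below, at every $s$, by
\[
Q_{u_1(Y_1)+u_2(Y_2)}(s)-u_1\{Q_{Y_1}(s)\}-u_2\{Q_{Y_2}(s)\},
\]
where $u_i$ is an antiderivative of $\J_\tau\circ F_{Y_i}$. This lower bound carries no weight, and it integrates to zero because the mean is additive.

The functions $u_i$ and their tangent lines are not new. Up to constants and sign conventions, the $u_i$ are the optimizers in the infimum representation of \citet{P12,P13}, which is the closest earlier work. They are also the familiar potentials of one-dimensional optimal transport. The step that we have not seen elsewhere is to add the tangent-line inequalities at a fixed level $s$ and then take the $s$-quantile of both sides.

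\subsection{The structure of the paper}
Section 2 states the theorem and the quantile inequality behind it, gives two examples, and compares the argument with earlier ones. Section 3 concludes. Appendix A contains the definition of coherence and all proofs.

\section{AQR as a regression model and a risk measure}
\subsection{Basic properties of AQR}
Put $\G_\tau(v)=\int_0^v\J_\tau(s)\,ds$. We use the same condition on the weights as \citet{JJYW}.

\medskip
{\bf C1.} (i) Each $\J_\tau$ is non-negative and bounded on $[0,1]$, with integral one. (ii) $\J_\tau(s)=\J_{1-\tau}(1-s)$, and $\J_\tau$ is non-increasing when $\tau\le1/2$ and non-decreasing when $\tau\ge1/2$. (iii) For each $v\in(0,1)$, the map $\tau\mapsto\G_\tau(v)$ is non-increasing.

\begin{thm}[\citealp{JJYW}, Theorem 2.1]\label{thm:main}
Assume {\bf C1} and $\E(|Y|\mid X=x)<\infty$. The following hold for every $\tau\in(0,1)$.

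(i) The integral \eqref{eq:def} converges absolutely and is non-decreasing in $\tau$. It is strictly increasing in $\tau$ if $F(\cdot|x)$ is continuous and $\tau\mapsto\G_\tau(v)$ is strictly decreasing for all $v$ in some non-degenerate interval $I\subset(0,1)$.

(ii) If the law of $Y$ given $X=x$ is symmetric, then
\[
\xi_\tau(Y|x)+\xi_{1-\tau}(Y|x)=2\,\E(Y|X=x).
\]
With or without symmetry, $\xi_\tau(Y|x)=\E(Y|X=x)$ when $\J_\tau\equiv1$.

(iii) If $Y=m(X)+\sigma(X)\varepsilon$, where $\sigma>0$ and the error $\varepsilon$ is integrable and independent of $X$, then
\[
\xi_\tau(Y|x)=m(x)+\sigma(x)\int_0^1Q_\varepsilon(s)\J_\tau(s)\,ds .
\]

(iv) The risk measure $\omega_\tau\xi_\tau(\cdot|x)$ is coherent and comonotonically additive, in the sense of Definition \ref{def:coh}.
\end{thm}

\begin{remark}
The statement makes two conventions of \citet{JJYW} explicit. Their Section 2.1 works under the identity $F(Q_{Y|x}(s)|x)=s$, which is continuity of $F(\cdot|x)$. We use it only for strict increase, which fails for a constant response. Independence in (iii) is what allows them to use the unconditional quantile function of $\varepsilon$. Note also that {\bf C1} forces $\J_{1/2}\equiv1$, so $\xi_{1/2}$ is always the regression mean.
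\end{remark}

\subsection{A quantile inequality with examples}
From now on, fix $x$, take all probabilities conditionally on $X=x$, and write $F_Y$, $Q_Y$ and $\xi_\tau(Y)$. Subadditivity is the case $\J=\J_\tau$ of the next result.

\begin{thm}\label{thm:key}
Let $\J:[0,1]\to[0,\infty)$ be non-increasing and let $Y_1,Y_2$ be integrable. Put
\[
u_i(y)=\int_0^y\J\{F_{Y_i}(t)\}\,dt,\qquad V=u_1(Y_1)+u_2(Y_2).
\]
Then, for every $s\in(0,1)$,
\begin{equation}\label{eq:key}
Q_V(s)-\sum_{i=1}^2u_i\{Q_{Y_i}(s)\}\;\le\;\J(s)\Big\{Q_{Y_1+Y_2}(s)-\sum_{i=1}^2Q_{Y_i}(s)\Big\},
\end{equation}
and the left side has integral zero over $(0,1)$. For non-decreasing $\J$, the same holds with the inequality reversed.
\end{thm}

Two examples show what \eqref{eq:key} says.

(1) Expected Shortfall. For $\J(s)=\I(s<\tau)/\tau$, where $\I$ denotes an indicator, $u_i(y)$ equals $\min\{y,Q_{Y_i}(\tau)\}/\tau$ up to a constant. This is the truncation that appears in the minimization formula of \citet{RU}.

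(2) An extremile. Take $\J(s)=2(1-s)$ and independent Bernoulli$(1/2)$ variables $Y_1,Y_2$. The difference $D=Q_{Y_1+Y_2}-Q_{Y_1}-Q_{Y_2}$ equals $1$ on $(1/4,1/2]$, $-1$ on $(1/2,3/4]$ and $0$ elsewhere. Here $u_i(y)=y$ on $[0,1]$, so \eqref{eq:key} reads $D\le\J D$. The two sides integrate to $0$ and $1/8$.

\subsection{Comparing proofs of subadditivity}
\citet{JJYW} place their proofs in a supplementary file, which we have not seen. We therefore compare with the arguments in the risk measure literature.

(1) Mixtures of ES. This is the shortest earlier route known to us; see Theorem 4.3, Lemmas 5.1--5.3 and Theorem 5.4 of \citet{FSS}, who work on a larger domain. One proves the minimization formula for ES and deduces that ES is subadditive. One then builds a Stieltjes measure from the weight and applies Fubini's theorem to obtain the mixture. A different proof for ES, such as those in \citet{EW}, replaces only the first half.

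(2) Suprema of expectations. The risk measure is identified with the extreme value of $\E\{Y\J(U)\}$ over uniform variables $U$; see \citet[Corollary 14 and Remark 15]{P13}. This requires a rearrangement inequality and a uniform variable comonotonic with $Y$, for which the probability space may have to be enlarged. For ES, \citet{HM} obtain a dual representation on any space by passing from discrete to bounded and then to integrable variables.

(3) Infima over convex functions. \citet[Theorem 17 and Remark 18]{P13} observes that the coherence axioms can be recovered from his infimum formula through the rules for convex conjugates. His proof of the formula, given for bounded variables, uses the supremum in (2) for one inequality and the mixture in (1) for the other.

Each route first establishes a second description of the risk measure. The proof in Appendix A.1 omits that stage. It uses only the three immediate properties (Q1)--(Q3) of quantile functions listed below and the additivity of the mean. It involves no optimization problem, auxiliary measure, interchange of integrals or approximation. Atoms of the response and jumps of the weight need no separate treatment.

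\section{Conclusion}
A monotone weight on quantile levels can be absorbed into transformations of the responses, at the cost of a tangent-line inequality. That inequality points in the direction required for subadditivity, and it survives taking quantiles. The coherence of AQR is thereby reduced to the additivity of the mean, in one step for every weight satisfying {\bf C1}.

\appendix
\section{Proofs of the theorems}
\begin{defn}\label{def:coh}
Let $\omega\in\{-1,1\}$ be such that $\omega Y$ is the loss from position $Y$. A real functional $\rho$ on integrable random variables is coherent \citep{ADEH} if it satisfies

(a) monotonicity: $\rho(Y_1)\le\rho(Y_2)$ when $\omega Y_1\le\omega Y_2$ almost surely;

(b) translation invariance: $\rho(Y+a)=\rho(Y)+\omega a$ for $a\in\mathbb R$;

(c) positive homogeneity: $\rho(bY)=b\rho(Y)$ for $b\ge0$;

(d) subadditivity: $\rho(Y_1+Y_2)\le\rho(Y_1)+\rho(Y_2)$.

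\noindent It is comonotonically additive if equality holds in (d) whenever
\[
\{Y_1(w)-Y_1(w')\}\{Y_2(w)-Y_2(w')\}\ge0
\]
for all outcomes $w,w'$ in an event of probability one.
\end{defn}

The quantile function $Q_Y(s)=\inf\{y:F_Y(y)\ge s\}$, $0<s<1$, has the following properties.

\smallskip
(Q1) $Q_Y(s)\le y$ if and only if $s\le F_Y(y)$.

(Q2) $Q_Y\le Q_{Y'}$ if $Y\le Y'$ almost surely, and $Q_{a+bY}=a+bQ_Y$ if $b\ge0$.

(Q3) $\int_0^1g\{Q_Y(s)\}\,ds=\E g(Y)$ whenever $g(Y)$ is integrable.

\smallskip
\noindent The first two follow from the definition and the right-continuity of $F_Y$. The third holds because, by (Q1), $Q_Y$ has distribution function $F_Y$ under Lebesgue measure on $(0,1)$.

\subsection{Proof of Theorem \ref{thm:key}}
Fix $s$ and put $q_i=Q_{Y_i}(s)$. By (Q1), $\J\{F_{Y_i}(t)\}$ is at most $\J(s)$ for $t\ge q_i$ and at least $\J(s)$ for $t<q_i$. Integrating from $q_i$ to $y$ gives the tangent-line inequality
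\[
u_i(y)-u_i(q_i)\le\J(s)(y-q_i),\qquad y\in\mathbb R .
\]
Substitute $y=Y_i$ and add:
\[
V-u_1(q_1)-u_2(q_2)\le\J(s)(Y_1+Y_2-q_1-q_2).
\]
Here $q_1$, $q_2$ and $\J(s)\ge0$ are constants. Taking the $s$-quantile of both sides gives \eqref{eq:key}, by (Q2).

Since $\J$ is bounded, $|u_i(Y_i)|\le(\sup\J)|Y_i|$ is integrable. By (Q3), the left side of \eqref{eq:key} integrates to
\[
\E V-\E u_1(Y_1)-\E u_2(Y_2)=0 .
\]
For non-decreasing $\J$, the tangent-line inequality is reversed, and hence so is \eqref{eq:key}.\qed

\subsection{Proof of Theorem \ref{thm:main}}
Apart from the use of Theorem \ref{thm:key}, the arguments below are standard; see \citet{De} and \citet{FSS}. The integral defining $\xi_\tau(Y)$ converges absolutely by (Q3) and the boundedness of $\J_\tau$. Since $\J_\tau$ is a density, (Q2) shows that $\xi_\tau$ preserves almost sure order and that
\begin{equation}\label{eq:aff}
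\xi_\tau(a+bY)=a+b\,\xi_\tau(Y),\qquad a\in\mathbb R,\ b\ge0 .
\end{equation}

(i) By (Q1),
\[
Q_Y(s)=\int_{\mathbb R}\big[\I(y\ge0)-\I\{s\le F_Y(y)\}\big]\,dy,
\]
and the absolute value of the integrand has integral $|Q_Y(s)|$. Multiplying by $\J_\tau(s)$ and applying Fubini's theorem gives
\begin{equation}\label{eq:cdf}
\xi_\tau(Y)=\int_{\mathbb R}\big[\I(y\ge0)-\G_\tau\{F_Y(y)\}\big]\,dy .
\end{equation}
This integrand is non-decreasing in $\tau$, by {\bf C1}(iii) and because $\G_\tau(0)=0$ and $\G_\tau(1)=1$. Under the additional hypotheses, it is strictly increasing in $\tau$ at every $y$ for which $F_Y(y)$ lies in the interior of $I$. By continuity of $F_Y$, these $y$ form a non-empty open set. Hence $\xi_\tau(Y)$ is strictly increasing.

(ii) The centre of a symmetric integrable law is its mean, and by \eqref{eq:aff} we may take it to be zero. Then $F_Y(-y)=1-F_Y(y)$ for all but countably many $y$. Condition {\bf C1} gives $\G_{1-\tau}(1-v)=1-\G_\tau(v)$. Replacing $y$ by $-y$ in \eqref{eq:cdf}, we obtain
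\[
\xi_{1-\tau}(Y)=\int_{\mathbb R}\big[\I(y\le0)-1+\G_\tau\{F_Y(y)\}\big]\,dy=-\xi_\tau(Y).
\]
The assertion for $\J_\tau\equiv1$ is (Q3).

(iii) Given $X=x$, the response has the law of $m(x)+\sigma(x)\varepsilon$. Apply \eqref{eq:aff}.

(iv) Let $\rho=\omega_\tau\xi_\tau$ and $\omega=\omega_\tau$. Order preservation gives (a), and \eqref{eq:aff} gives (b) and (c). Integrating \eqref{eq:key} with $\J=\J_\tau$ shows that
\[
\xi_\tau(Y_1+Y_2)-\xi_\tau(Y_1)-\xi_\tau(Y_2)
\]
is non-negative for $\tau\le1/2$. The reversed inequality shows that it is non-positive for $\tau>1/2$. This is (d).

Finally, let $Y_1,Y_2$ be comonotonic, and discard the exceptional null set. For any $a_1,a_2$, one of the events $\{Y_1\le a_1\}$ and $\{Y_2\le a_2\}$ contains the other. Otherwise an outcome from each of their two differences would make the product in Definition \ref{def:coh} negative. The event $\{Y_1+Y_2\le a_1+a_2\}$ lies between their intersection and their union, so
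\[
\min_iF_{Y_i}(a_i)\le F_{Y_1+Y_2}(a_1+a_2)\le\max_iF_{Y_i}(a_i).
\]
By (Q1), the minimum is at least $s$ when $a_i=Q_{Y_i}(s)$, and the maximum is less than $s$ when $a_i=Q_{Y_i}(s)-\delta$ with $\delta>0$. Therefore $Q_{Y_1+Y_2}(s)=Q_{Y_1}(s)+Q_{Y_2}(s)$ for every $s$. Integrating against $\J_\tau$ gives equality in (d).\qed

\begin{thebibliography}{99}
\bibitem[Acerbi(2002)]{Ac}
Acerbi, C. (2002). Spectral measures of risk: a coherent representation of subjective risk aversion. {\it Journal of Banking \& Finance} 26, 1505--1518.

\bibitem[Acerbi and Tasche(2002)]{AT}
Acerbi, C. and D. Tasche (2002). On the coherence of expected shortfall. {\it Journal of Banking \& Finance} 26, 1487--1503.

\bibitem[Artzner et~al.(1999)]{ADEH}
Artzner, P., F. Delbaen, J.-M. Eber and D. Heath (1999). Coherent measures of risk. {\it Mathematical Finance} 9, 203--228.

\bibitem[Daouia et~al.(2019)]{DGS}
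Daouia, A., I. Gijbels and G. Stupfler (2019). Extremiles: a new perspective on asymmetric least squares. {\it Journal of the American Statistical Association} 114, 1366--1381.

\bibitem[Denneberg(1994)]{De}
Denneberg, D. (1994). {\it Non-Additive Measure and Integral}. Dordrecht: Kluwer.

\bibitem[Embrechts and Wang(2015)]{EW}
Embrechts, P. and R. Wang (2015). Seven proofs for the subadditivity of expected shortfall. {\it Dependence Modeling} 3, 126--140.

\bibitem[Fuchs et~al.(2017)]{FSS}
Fuchs, S., R. Schlotter and K. D. Schmidt (2017). On quantile risk measures and their domain. arXiv:1707.06845.

\bibitem[Herdegen and Munari(2023)]{HM}
Herdegen, M. and C. Munari (2023). An elementary proof of the dual representation of Expected Shortfall. {\it Mathematics and Financial Economics}, doi:10.1007/s11579-023-00346-8.

\bibitem[Jiang et~al.(2025)]{JJYW}
Jiang, R., M. C. Jones, K. Yu and J. Wang (2025). Average quantile regression: a new non-mean regression model and coherent risk measure. arXiv:2506.23059.

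\bibitem[Koenker and Bassett(1978)]{KB}
Koenker, R. and G. Bassett (1978). Regression quantiles. {\it Econometrica} 46, 33--50.

\bibitem[Pichler(2012)]{P12}
Pichler, A. (2012). Spectral risk measures, with adaptions for stochastic optimization. arXiv:1209.3570.

\bibitem[Pichler(2013)]{P13}
Pichler, A. (2013). Premiums and reserves, adjusted by distortions. arXiv:1304.0490.

\bibitem[Rockafellar and Uryasev(2002)]{RU}
Rockafellar, R. T. and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. {\it Journal of Banking \& Finance} 26, 1443--1471.
\end{thebibliography}

\end{document}
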